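# APPROXIMATION BY RIDGE FUNCTIONS IN SYMMETRIC SPACES NOT CONTAINED IN $L_1$

Claude

*Autonomous unpublished manuscript*

We consider the deviation of the Sobolev class $W^r_\infty$ on the unit ball of $\mathbb R^d$ from the set of sums of $n$ ridge functions, measured in a rearrangement-invariant quasinorm. If the quasinorm dominates the norm of $L_1$, this deviation has order $n^{-r/(d-1)}$ by Maiorov's theorem. We prove that in every other case it is $O(n^{-r/\kappa})$, where $\kappa=\min\{\lfloor d/2\rfloor,\,27\ln d\}$. Thus, for $d\ge3$, the space $L_1$ is the exact limit of Maiorov's theorem, and beyond it $d-1$ can be replaced by a multiple of $\ln d$. A lower bound shows that no $\kappa<1$ serves for all such quasinorms.

## 1. Introduction

This work concerns the metrics in which the known lower bound for approximation by ridge functions is valid. Let $B^d$ be the unit ball in $\mathbb R^d$, $d\ge2$, and let $\|\cdot\|_q$ be the norm of $L_q(B^d)$. Denote by $R_n$ the set of sums

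$$G(x)=\sum_{i=1}^n g_i(a_i\cdot x),\qquad a_i\in\mathbb S^{d-1},\quad g_i\in L_{2,\rm loc}(\mathbb R).$$

For a natural number $r$, a class $W$, and a quasinorm $\|\cdot\|_X$, put

$$W_p^r=\Big\{f:\ \|f\|_p+\sum_{|\rho|=r}\|\mathcal D^\rho f\|_p\le1\Big\},\qquad e(W,R_n)_X=\sup_{f\in W}\inf_{G\in R_n}\|f-G\|_X .$$

The relation

$$e(W_p^r,R_n)_{L_q}\asymp n^{-r/(d-1)}\tag{1}$$

was obtained by Maiorov [8] for $p=q=2$ and by Gordon, Maiorov, Meyer, and Reisner [4] for $2\le q\le p\le\infty$. In [9], Maiorov lowered the metric to $L_1$, so that (1) holds for $1\le q\le p\le\infty$. Geuchen, Salanevich, Schavemaker, and Voigtlaender [3] repaired a gap in that proof and treated multivariate ridge functions. Linear constraints are known to weaken in metrics below $L_1$; see Peetre [10], de Leeuw [6], Shapiro [12], and Alberti [1]. We know of no published estimates for ridge approximation in such metrics that improve on (1).

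We ask whether the metric in [9] can be lowered any further. Let $f^*$ be the decreasing rearrangement of $|f|$. A *symmetric quasinorm* is a quasinorm on measurable functions on $B^d$, with the value $\infty$ allowed, such that $\|1\|_X<\infty$ and $f^*\le g^*$ implies $\|f\|_X\le\|g\|_X$. It *dominates $L_1$* if $\|f\|_1\le c\|f\|_X$ for all $f$. Domination fails for $L_q$ with $q<1$. It also fails for spaces much closer to $L_1$, such as weak $L_1$, the Lorentz spaces $L_{1,\theta}$ with $\theta>1$, and the Orlicz space of a function growing like $t/\ln\ln t$. Set

$$\kappa=\min\{\lfloor d/2\rfloor,\ 27\ln d\}.$$

**Theorem 1.** *Let $d\ge2$, and let $\|\cdot\|_X$ be a symmetric quasinorm that does not dominate $L_1$.*

*(a) There is a constant $c_0$, depending only on $d$, such that every polynomial of degree less than $s$ belongs to the $X$-closure of $R_n$ whenever $s\in\mathbb N$ and $n\ge c_0s^\kappa$.*

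*(b) Let $1\le p\le\infty$ and $\|\cdot\|_X\le c\|\cdot\|_p$, which always holds for $p=\infty$. Then*

$$e(W_p^r,R_n)_X\le c_1n^{-r/\kappa}.$$

In $L_1$, by contrast, (1) shows that the conclusion of (a) requires $n\ge cs^{d-1}$.

**Corollary 1.** *Let $d\ge3$. A symmetric quasinorm satisfies $e(W^r_\infty,R_n)_X\asymp n^{-r/(d-1)}$ if and only if it dominates $L_1$.*

**Corollary 2.** *For every $f\in W^r_\infty$, $n\in\mathbb N$, and $\eta>0$, there is $G\in R_n$ such that $|f-G|\le cn^{-r/\kappa}$ outside a set of measure at most $\eta$. The constant $c$ depends only on $d$ and $r$, and not on $\eta$.*

The next statement limits the gain that is possible in this generality.

**Theorem 2.** *Let $d\ge2$.*

*(a) For every $n$, there are $f\in W^r_\infty$ and $\eta_n>0$ such that*

$$\int_{B^d\setminus E}|f-G|\,dx\ge cn^{-r}$$

*for all $G\in R_n$ and all sets $E$ of measure at most $\eta_n$.*

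*(b) For every sequence $1\le\gamma_n\to\infty$, there is a symmetric quasinorm, not dominating $L_1$, for which $e(W^r_\infty,R_n)_X\ge cn^{-r}/\gamma_n$.*

For $d=2$, part (a) strengthens the lower bound of [9]. By Corollary 2, that bound has no such strengthening for $d\ge3$. Part (b) shows that $\kappa$ is the best exponent in Theorem 1 for $d=2,3$. For $d\ge4$ we do not determine the best exponent, and prove only that it lies between $1$ and $\kappa$. An individual space $X$ may admit a faster rate.

The main point is the logarithmic value of $\kappa$, which is obtained as follows. In Section 2, we show that the derivatives of a ridge function can be prescribed independently, up to a small error in $X$. In Section 3, we let several clusters of directions collide and use this independence to split the limit into homogeneous parts. In Section 4, we construct a collision of only two clusters that raises the attainable degree in many variables at once. Theorems 1 and 2 are proved in Sections 5 and 6. The known results that we use are stated in the Appendix.

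The letters $c,c_0,c_1,\dots$ denote positive constants independent of $n$ and $s$. The symbol $\asymp$ denotes two-sided inequalities with such constants, and $|E|$ is the measure of $E$.

## 2. Separation of the Derivatives of a Ridge Function

Throughout Sections 2–4, $X$ is as in Theorem 1. Note that $\|fg\|_X\le\|f\|_\infty\|g\|_X$. For $L_q$, $q<1$, the phenomenon in the following lemma is due to Douady and Peetre (see [10]).

**Lemma 1.** *Let $a\in\mathbb R^d\setminus\{0\}$ and $\delta>0$, and let $h_0,\dots,h_m$ be univariate polynomials. There is a polynomial $g$ such that*

$$\|(g^{(j)}-h_j)(a\cdot x)\|_X<\delta,\qquad j=0,\dots,m.$$

*Proof.* We first find a continuous $1$-periodic function $K\ge0$ with mean $1$ for which $\sup_{N\in\mathbb N}\|K(Na\cdot x)\|_X$ is as small as we wish.

Since $X$ does not dominate $L_1$, there is a bounded $f$ with $\|f\|_1=|B^d|$ and arbitrarily small $\|f\|_X$. Choose a continuous $K$ with compact support in $(0,1)$ and integral $1$ such that $0\le K(t)\le2f^*(|B^d|t)$, and extend it periodically. The density of the distribution of $a\cdot x$ is bounded and has compact support. Hence the function $U(x)=K(Na\cdot x)$ satisfies

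$$|\{U>t\}|\le b\,|\{2|f|>t\}|,\qquad t>0,$$

with an integer $b=b(d,a)$. Divide $B^d$ into sets $E_1,\dots,E_b$, each containing the fraction $1/b$ of every set $\{2^j<U\le2^{j+1}\}$, $j\in\mathbb Z$. Then $(U1_{E_i})^*\le4f^*$. Therefore $\|U\|_X\le c\|f\|_X$, with $c$ independent of $N$ and $f$.

We now use induction on $m$. For $m=0$, take $g=h_0$. Suppose that $g$ satisfies the required inequalities for $j<m$ with a sufficiently small number in place of $\delta$. Put $h=h_m-g^{(m)}$, and let $\varphi_N$ be the $m$-fold integral from $0$ of $h(t)(1-K(Nt))$. Then

$$(g+\varphi_N)^{(m)}(t)-h_m(t)=-h(t)K(Nt).$$

Choose $K$ so that this function of $t=a\cdot x$ is small in $X$ for all $N$. Since $1-K$ has mean zero, $\varphi_N^{(j)}\to0$ locally uniformly for $j<m$. It remains to take $N$ large and to approximate $g+\varphi_N$ by a polynomial in $C^m[-|a|,|a|]$. Lemma 1 is proved.

Let $\overline R_n$ be the set of polynomials $f$ on $\mathbb R^d$ such that $f\circ T$ lies in the $X$-closure of $R_n$ for every invertible linear map $T$. This set is invariant under invertible linear changes of variables, and $\overline R_n+\overline R_m\subset\overline R_{n+m}$. It is also closed under convergence of polynomials of bounded degree.

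Write $x=(x_0,x_1,\dots,x_{d-1})$ and $z=(x_1,\dots,x_D)$, where $D\le d-1$. Let $P^{[j]}$ denote the homogeneous part of degree $j$ of a power series $P(z)$. For a univariate polynomial $g$, put

$$S_gP=\sum_{j\ge0}g^{(j)}(x_0)P^{[j]}(z).$$

Taylor's formula gives

$$S_g\big(e^{b\cdot z}P\big)=\sum_{j\ge0}g^{(j)}(x_0+b\cdot z)P^{[j]}(z),\qquad b\in\mathbb R^D.\tag{2}$$

**Lemma 2.** *Let $P_1,\dots,P_m$ be polynomials in $z$. Suppose that $\sum_lS_{g_l}P_l\in\overline R_n$ for all polynomials $g_l$. Then $\sum_{l,j}h_{lj}(x_0)P_l^{[j]}(z)\in\overline R_n$ for all polynomials $h_{lj}$.*

*Proof.* After a change of variables $T$, the coordinate $x_0$ becomes $a\cdot x$ with $a\ne0$. By Lemma 1, we can choose $g_l$ so that $g_l^{(j)}(a\cdot x)$ is arbitrarily close in $X$ to $h_{lj}(a\cdot x)$ for all $j\le\deg P_l$. The remaining factors are bounded on $B^d$. Lemma 2 is proved.

## 3. Ridge Numbers of Polynomial Ideals

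As in [14, 7], we describe spaces of polynomials by the differential operators that annihilate them. Pair a polynomial $Q(\xi)$, $\xi\in\mathbb R^D$, with a power series $P(z)$ by $\langle Q,P\rangle=Q(\partial)P(0)$. Then

$$\langle Q,e^{b\cdot z}P\rangle=\langle Q(\cdot+b),P\rangle.\tag{3}$$

Let $\mathfrak m$ be the ideal generated by $\xi_1,\dots,\xi_D$. A homogeneous ideal $J\subset\mathbb R[\xi]$ is called *admissible* if it contains a power of $\mathfrak m$. Its annihilator $J^\perp$ is a finite-dimensional space spanned by forms (homogeneous polynomials), and $J^{\perp\perp}=J$. Define the *ridge number* $N(J)$ as the least $n$ such that

$$\sum_lh_l(x_0)P_l(z)\in\overline R_n$$

for all finite families of polynomials $h_l$ and $P_l\in J^\perp$. This number is invariant under linear changes of $\xi$, and $J\subset J'$ implies $N(J')\le N(J)$.

The next lemma is our means of estimating ridge numbers. Passage to the limit at colliding points is standard in polynomial interpolation; see Hirschowitz [5] and de Boor and Ron [2]. The additional feature here, supplied by Lemma 2, is that only the *homogeneous* elements of the limit ideal impose constraints.

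**Lemma 3.** *For $i=1,\dots,m$ and $\varepsilon\in\mathbb R$, let $J_i(\varepsilon)$ be admissible ideals with $N(J_i(\varepsilon))\le n$. Assume that they contain a fixed power $\mathfrak m^\mu$ and are defined by linear equations whose coefficients are polynomials in $\varepsilon$. Let $b_i(\varepsilon)\in\mathbb R^D$ be polynomial in $\varepsilon$, with $b_i(0)=0$. Denote by $\mathcal K$ the set of values $Q_0$ of those polynomials $Q_\varepsilon(\xi)\in\mathbb R[\varepsilon,\xi]$ for which*

$$Q_\varepsilon(\cdot+b_i(\varepsilon))\in J_i(\varepsilon)\quad\text{for all } i \text{ and } \varepsilon.\tag{4}$$

*If an admissible ideal $J$ contains every form belonging to $\mathcal K$, then $N(J)\le mn$.*

*Proof.* The products $\prod_i(\xi-b_i(\varepsilon))^{\alpha_i}$ with $|\alpha_i|\ge\mu$ satisfy (4). Hence the linear space $\mathcal K$ contains $\mathfrak m^{m\mu}$, and $\mathcal K^\perp$ has a finite basis $\{P_l\}$ of polynomials of degree less than $m\mu$.

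Fix polynomials $g_l$ and an integer $M$ exceeding $m\mu$ and all $\deg g_l$. Let $\mathcal K_M(\varepsilon)$ be the space of polynomials of degree at most $M$ that satisfy the conditions in (4) for one given $\varepsilon$. By (A.3), it converges to a subspace of $\mathcal K$ as $\varepsilon\to0$. Therefore $P_l$ is a limit of polynomials $P_{l,\varepsilon}$ of degree at most $M$ that annihilate $\mathcal K_M(\varepsilon)$. By (3), $P_{l,\varepsilon}$ is the Taylor polynomial of degree $M$ of a sum

$$\sum_{i=1}^me^{b_i(\varepsilon)\cdot z}P_{l,i,\varepsilon}(z),\qquad P_{l,i,\varepsilon}\in J_i(\varepsilon)^\perp .$$

Since $M>\deg g_l$, formula (2) gives

$$\sum_lS_{g_l}P_{l,\varepsilon}=\sum_{i=1}^m\Big(\sum_{l,j}g_l^{(j)}\big(x_0+b_i(\varepsilon)\cdot z\big)P^{[j]}_{l,i,\varepsilon}(z)\Big).$$

Each inner sum belongs to $\overline R_n$. Letting $\varepsilon\to0$, we obtain $\sum_lS_{g_l}P_l\in\overline R_{mn}$.

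Let $H$ be the span of all $P_l^{[j]}$. A form annihilates $H$ precisely when it annihilates every $P_l$, that is, when it lies in $\mathcal K$. Consequently, $H^\perp\subset J$ and $J^\perp\subset H$. Lemma 2 now yields $N(J)\le mn$. Lemma 3 is proved.

Let $N_D(s)$ be the ridge number of the ideal $\mathfrak m^s$ in $D$ variables, and let $N_0(s)=1$. All polynomials on $\mathbb R^d$ of degree less than $s$ lie in $\overline R_n$ for $n\ge N_{d-1}(s)$. We begin with a simple recursion.

**Lemma 4.** *If $e\in\{1,2\}$ and $e\le D\le d-1$, then $N_D(s)\le2sN_{D-e}(s)$.*

*Proof.* Write $\xi=(\xi',\xi'')$ with $\xi''\in\mathbb R^e$. Put $\theta(t)=t$ for $e=1$ and $\theta(t)=(t,t^2)$ for $e=2$. In Lemma 3, take $m=2s$ and $b_i=(0,\theta(i\varepsilon))$. Let every $J_i$ be generated by $\mathfrak m^s$ and the coordinates of $\xi''$, so that $N(J_i)=N_{D-e}(s)$.

If (4) holds and $|\alpha|<s$, the coefficient of $(\xi')^\alpha$ in $Q_\varepsilon(\xi',\theta(t))$ is divisible by $\prod_{i=1}^{2s}(t-i\varepsilon)$. At $\varepsilon=0$, it is divisible by $t^{2s}$. On the other hand, the substitution $\xi''=\theta(t)$ turns distinct monomials in $\xi''$ of a fixed degree less than $s$ into distinct powers of $t$ with exponents less than $2s$. Thus $\mathcal K$ contains no nonzero form of degree less than $s$, and we may take $J=\mathfrak m^s$. Lemma 4 is proved.

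## 4. Raising the Degree in Many Variables at Once

Lemma 4 adds two variables at the price of a factor $2s$. We now add a fixed proportion of all the variables at the price of a factor $cs^{5/2}$.

Let $13\le D\le d-1$, and put

$$k=\Big\lfloor\frac{D-2}{11}\Big\rfloor,\qquad L=D-k-2\ge10k,\qquad \omega=(15,15^2,\dots,15^k).$$

We use variables $\lambda\in\mathbb R$, $\sigma\in\mathbb R^L$, $t\in\mathbb R$, and $y\in\mathbb R^k$, and write $t^\omega=(t^{\omega_1},\dots,t^{\omega_k})$. The monomial $\lambda^i\sigma^\nu t^ay^\beta$ has *weight* $a+\omega\cdot\beta$ and *height* $i+|\nu|+|\beta|$. The least weight of a monomial occurring in a polynomial $F$ is denoted by $\operatorname{ord}F$.

The use of rapidly increasing weights in the following lemma resembles their use in Roth's lemma [11].

**Lemma 5.** *Let $H(y)$ be a nonzero form whose monomials all have weight at most $v$. Then*

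$$\operatorname{ord}H(1+y_1,\dots,1+y_k)\le v/15.$$

*Proof.* Expand $H$ as

$$H(y)=\sum_\alpha c_\alpha\,y_1^{\alpha_1}(y_2-y_1)^{\alpha_2}\cdots(y_k-y_{k-1})^{\alpha_k}.$$

For every $\alpha$ that occurs, $|\alpha|=\deg H$ and, since the weights increase, $\omega\cdot\alpha\le v$. After the shift by $(1,\dots,1)$, the term with index $\alpha$ has a unique monomial of least weight, namely $y_1^{\alpha_2}\cdots y_{k-1}^{\alpha_k}$. Its weight is at most $v/15$. These monomials are distinct for distinct $\alpha$, because $|\alpha|$ is fixed. One of least weight among them cannot cancel. Lemma 5 is proved.

For $\tau\in\mathbb R$ and a $k\times L$ matrix $A(t)$ of polynomials, define a map into $\mathbb R^D$ by

$$\Gamma_{\tau,A}(\lambda,\sigma,t,y)=\big(\lambda,\ \sigma,\ \lambda(\tau+t),\ y+A(t)\sigma\big).$$

For real $u,\mu>0$, let $J(\tau,A;u,\mu)$ consist of all $Q$ such that each monomial of $Q\circ\Gamma_{\tau,A}$ has weight at least $u$ or height at least $\mu$. A form of degree $j$ produces only monomials of height $j$. Hence this is an admissible ideal.

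Let $n_l(u,\mu)$ be the supremum of the ridge numbers of these ideals over all $\tau$ and all matrices $A$ in which only the first $l$ columns may be nonzero.

**Lemma 6.** *For $1\le l\le L$,*

$$n_{l-1}\big(\tfrac74u,\ \mu\big)\le2\,n_l(u,\ \mu+2u).$$

*Proof.* Fix $\tau$ and a matrix $A$ whose columns $l,\dots,L$ vanish. Let $A_\varepsilon$ be obtained from $A$ by placing the vector

$$\frac{t^\omega-(t-\varepsilon)^\omega}{\varepsilon}$$

in column $l$. This matrix is polynomial in $t$ and $\varepsilon$. Set

$$\Gamma_1=\Gamma_{\tau,A_\varepsilon},\qquad\Gamma_2=\Gamma_{\tau+\varepsilon,\,A_\varepsilon(\cdot+\varepsilon)},\qquad b_1=0,\qquad b_2=(0,-\varepsilon e_l,0,0),$$

where $e_l$ is the $l$th unit vector of $\mathbb R^L$. Direct substitution gives the identity

$$\Gamma_1(\lambda,\sigma,t,y+t^\omega)=b_2+\Gamma_2\big(\lambda,\ \sigma+\varepsilon e_l,\ t-\varepsilon,\ y+(t-\varepsilon)^\omega\big).\tag{5}$$

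We apply Lemma 3 to the ideals $J_1(\varepsilon)$ and $J_2(\varepsilon)$ defined by $\Gamma_1$ and $\Gamma_2$ with the parameters $u$ and $\mu+2u$. Their ridge numbers do not exceed $n_l(u,\mu+2u)$. Suppose that $Q_\varepsilon$ satisfies (4) and that $Q_0$ is a nonzero form of degree $j<\mu$. It suffices to prove that

$$\operatorname{ord}(Q_0\circ\Gamma_{\tau,A})\ge\tfrac74u.\tag{6}$$

Let $F(\lambda,\sigma,t,y,\varepsilon)$ be the value of $Q_\varepsilon$ at the point (5). In the ring of polynomials in all these variables, let $I_1$ be generated by the monomials $t^ay^\beta$ with $a+\omega\cdot\beta\ge u$. Let $I_2$ be generated by the corresponding products $(t-\varepsilon)^ay^\beta$.

The substitution on the left of (5) sends monomials of weight at least $u$ into $I_1$, and the substitution on the right sends them into $I_2$. Neither substitution has constant terms, so each sends monomials of height at least $\mu+2u$ to sums of monomials of total degree at least $\mu+2u$. Both $I_1$ and $I_2$ are homogeneous with respect to total degree, $\varepsilon$ included. It follows from (4) that the part of $F$ of total degree less than $\mu+2u$ lies in $I_1\cap I_2$.

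In this part, the coefficient of $y^\beta$ is therefore divisible by $t^b(t-\varepsilon)^b$, where $b$ is the least nonnegative integer with $b\ge u-\omega\cdot\beta$. Now put $\varepsilon=0$. We have

$$F|_{\varepsilon=0}=\Phi(\lambda,\sigma,t,y+t^\omega),\qquad\text{where}\quad\Phi=Q_0\circ\Gamma_{\tau,A_0}.$$

All monomials of $F|_{\varepsilon=0}$ have height at most $j<\mu$. Those in which the exponent of $t$ is less than $2u$ thus belong to the part just considered. Consequently,

$$a+2\,\omega\cdot\beta\ge2u\quad\text{for every monomial }\lambda^i\sigma^\nu t^ay^\beta\text{ of }F|_{\varepsilon=0}.\tag{7}$$

The polynomial $\Phi$ is nonzero, since the image of $\Gamma_{\tau,A_0}$ contains an open set. Let $v=\operatorname{ord}\Phi$. Choose $\lambda^i\sigma^\nu$ occurring in the part of $\Phi$ of weight $v$, and write its coefficient in that part as

$$\sum_\beta c_\beta\,t^{v-\omega\cdot\beta}y^\beta .$$

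All monomials of $\Phi$ have height $j$. Hence $H(y)=\sum c_\beta y^\beta$ is a *form*, and Lemma 5 applies to it. The substitution $y\mapsto y+t^\omega$ preserves weights and replaces $H(y)$ by $H(1+y_1,\dots,1+y_k)$. So $F|_{\varepsilon=0}$ contains a monomial with $a+\omega\cdot\beta=v$ and $\omega\cdot\beta\le v/15$. By (7),

$$v\ge\tfrac{15}8u.$$

Finally, $Q_0\circ\Gamma_{\tau,A}$ is obtained from $\Phi$ by replacing each $y_i$ with $y_i-\omega_it^{\omega_i-1}\sigma_l$. This expression has order $\omega_i-1\ge\frac{14}{15}\omega_i$. The left side of (6) is therefore at least $\frac{14}{15}v\ge\frac74u$. Lemma 6 is proved.

Each application of Lemma 6 uses up one of the variables $\sigma_l$. After $10k$ applications, the gain exceeds the loss caused by the unequal weights, and the same variables can be used again.

**Lemma 7.** *For $13\le D\le d-1$ and $s\in\mathbb N$,*

$$N_D(s)\le2^{10k}s^{5/2}N_{D-k-1}\big(2^{10k+2}s\big).$$

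*Proof.* Let $I$ be an ideal in $\mathbb R[\xi]$ generated by $k+1$ independent linear forms. For natural numbers $u$ and $\mu$, put $M(u,\mu)=N(I^u+\mathfrak m^\mu)$. This number does not depend on the choice of the linear forms, and

$$M(1,\mu)=N_{D-k-1}(\mu),\qquad M(u,s)=N_D(s)\quad\text{for }u\ge s.$$

For any $\tau$ and $A$, there are $k+1$ independent linear forms whose compositions with $\Gamma_{\tau,A}$ are $\lambda t$ and the coordinates of $y+(A(t)-A(0))\sigma$. Each composition has order at least $1$. For the ideal $I$ generated by these forms, $I^u+\mathfrak m^\mu\subset J(\tau,A;u,\mu)$. Hence

$$n_{10k}(u,\mu)\le M(u,\mu).\tag{8}$$

If $I$ is generated by the last $k+1$ coordinates, then $J(0,0;15^ku,\mu)\subset I^u+\mathfrak m^\mu$, because no variable has weight greater than $15^k$. Hence

$$M(u,\mu)\le n_0(15^ku,\mu).\tag{9}$$

Note that $(7/4)^{10}>15\cdot16$ and $2\sum_{i<10k}(7/4)^i\le2^{10k}$. Using (9), then Lemma 6 for $l=1,\dots,10k$, and then (8), we obtain

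$$M(16^ku,\ \mu)\le2^{10k}M\big(u,\ \mu+2^{10k}u\big).$$

Iterate this inequality $i$ times, where $i\ge0$ is the least integer with $16^{ki}\ge s$. The total factor is $2^{10ki}\le2^{10k}s^{5/2}$. The second argument increases from $s$ to

$$s+2^{10k}\sum_{h<i}16^{kh}\le2^{10k+2}s.$$

Lemma 7 is proved.

## 5. Proof of Theorem 1

Repeated use of Lemma 4 gives $N_D(s)\le(2s)^{\lceil D/2\rceil}$. In particular, $N_{d-1}(s)\le(2s)^{\lfloor d/2\rfloor}$, which proves (a) for $d\le13$.

Let $d\ge14$. Start with $D=d-1$ and apply Lemma 7 as long as $D\ge13$. Since $k+1\ge(D-1)/11$, each application multiplies $D-1$ by at most $10/11$. The number $m$ of applications therefore satisfies

$$m\le1+\frac{\ln(d/12)}{\ln1.1}.$$

At the end, we use $N_D(s)\le(2s)^6$ for $D\le12$. This gives

$$N_{d-1}(s)\le c(d)\,s^{6+5m/2}\le c(d)\,s^{27\ln d}.$$

Together with the first bound, this proves (a).

To prove (b) for $n\ge c_0$, take the largest integer $s$ with $c_0s^\kappa\le n$. By (A.1), every $f\in W^r_p$ is within $cs^{-r}\le c'n^{-r/\kappa}$, in $L_p$, of a polynomial of degree less than $s$. This polynomial lies in the $X$-closure of $R_n$, and (b) follows. For $n<c_0$, take $G=0$. Theorem 1 is proved.

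If $X$ dominates $L_1$, then $c\|f\|_1\le\|f\|_X\le c'\|f\|_\infty$, and (1) gives the order $n^{-r/(d-1)}$. Otherwise Theorem 1 applies, and $\kappa<d-1$ for $d\ge3$. This proves Corollary 1.

For Corollary 2, approximate $f$ uniformly by a polynomial and apply part (a) with $X=L_{1/2}$. Convergence in this space implies convergence in measure.

## 6. Proof of Theorem 2

We first work in the plane. Let $\Omega_0$ and $\Omega_1$ be the discs of radii $1/4$ and $1/2$ centred at the origin. By (A.2), dilation, and extension, there is a function $f$ on $\mathbb R^2$ with the following properties. It is bounded by $1$, has Lipschitz constant at most $1$, and belongs to $W^r_\infty$ when regarded as a function of $d$ variables. Its distance in $L_1(\Omega_0)$ from every sum of $n$ continuous ridge functions is at least $\delta=cn^{-r}$. In particular, $\delta\le|\Omega_0|<1/4$.

The next proof uses the classical annihilation of ridge sums by products of differences.

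**Lemma 8.** *There is $\eta>0$, depending only on $n$ and $\delta$, such that*

$$\int_{\Omega_1\setminus E}|f-G|\,dx>\delta/4$$

*whenever $|E|\le\eta$ and $G$ is a sum of $n$ ridge functions with real Borel profiles.*

*Proof.* Let $a_1,\dots,a_m$, $1\le m\le n$, be the pairwise nonparallel directions of $G$. By the Hahn–Banach theorem, there is a function $v$ supported in $\Omega_0$ such that $|v|\le1$, $\int fv\ge\delta$, and $v$ annihilates all continuous ridge functions with these directions. Thus $\hat v$ vanishes on the lines $\mathbb Ra_i$.

Choose vectors $h_i\perp a_i$ of length $\rho=\delta/n$, and define

$$\psi_0=v,\qquad\psi_i(x)=\int_{-\infty}^0\psi_{i-1}(x+th_i)\,dt.$$

We claim that $\psi_i$ is supported in $\Omega_0$ and that $|\psi_i|\le\rho^{-i}$. Suppose that this holds for the preceding functions. Then $\hat v(\xi)$ is a nonzero constant multiple of $\hat\psi_{i-1}(\xi)\prod_{j<i}(h_j\cdot\xi)$. Hence the continuous function $\hat\psi_{i-1}$ vanishes on $\mathbb Ra_i$. This means that $\psi_{i-1}$ has integral zero on almost every line parallel to $h_i$, which proves the claim.

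Put

$$V(x)=\int_{[0,1]^m}v\Big(x+\sum_it_ih_i\Big)\,dt .$$

This function is supported in $\Omega_1$ and satisfies $|V|\le1$ and $\int fV\ge\delta-n\rho|\Omega_0|\ge3\delta/4$. It is obtained from $\psi_m$ by taking differences with steps $h_1,\dots,h_m$. Let $\Delta$ be the product of the differences with steps $-h_1,\dots,-h_m$. Then $\Delta G=0$ everywhere, and

$$\int\varphi V=\int_{\Omega_0}\psi_m\,\Delta\varphi,\qquad\varphi\in L_1(\Omega_1).\tag{10}$$

Let $F=f-G$, and suppose that $\int_{\Omega_1\setminus E}|F|\le\delta/4$. For $T\ge1$, put

$$E_T=E\cup\{x\in\Omega_1:|F(x)|>T\},\qquad\varphi=f-F1_{\Omega_1\setminus E_T}.$$

Then $\int\varphi V\ge\delta/2$ and $|\varphi|\le2T$. Moreover, $\varphi=G$ on $\Omega_1\setminus E_T$, so $\Delta\varphi$ vanishes on $\Omega_0$ outside a set of measure at most $2^n|E_T|$. By (10),

$$\delta/2\le2(4/\rho)^n\,T|E_T|.\tag{11}$$

Let $M=\lceil4(4/\rho)^n\rceil$. Since $\sum_{j\ge1}2^j1_{\{|F|>2^j\}}\le2|F|$, some $T\in\{2,4,\dots,2^M\}$ satisfies $T|E_T\setminus E|\le\delta/(2M)$. If $|E|\le\eta:=2^{-M}\delta/(4M)$, then $T|E_T|<\delta/M$, contrary to (11). Lemma 8 is proved.

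This gives part (a) for $d=2$. For $d>2$, consider the sections $\Omega_1\times\{x''\}\subset B^d$, where $x''\in\mathbb R^{d-2}$ and $|x''|\le1/2$. The restriction of $G\in R_n$ to each section is a sum of $n$ planar ridge functions. If $|E|\le c\eta$, then at least half of these sections meet $E$ in planar measure at most $\eta$. Integrating the estimate of Lemma 8 over them proves (a).

For (b), define

$$w(t)=\sup_n\frac{\min\{1,t/\eta_n\}}{\gamma_n},\qquad\|F\|_X=\int_0^{|B^d|}F^*(t)\,w(t)\,dt.$$

The function $w$ is bounded and nondecreasing, and $w(2t)\le2w(t)$. Together with $(F_1+F_2)^*(2t)\le F_1^*(t)+F_2^*(t)$, this shows that $\|\cdot\|_X$ is a symmetric quasinorm. Since $w(t)\to0$ as $t\to0$, indicators of small sets show that it does not dominate $L_1$. Finally,

$$\|F\|_X\ge w(\eta_n)\int_{\eta_n}^{|B^d|}F^*(t)\,dt\ge\frac1{\gamma_n}\inf_{|E|\le\eta_n}\int_{B^d\setminus E}|F|\,dx,$$

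and (b) follows from (a). Theorem 2 is proved.

## 7. Appendix

The following known facts were used above.

**Polynomial Approximation.** For $1\le p\le\infty$, $f\in W^r_p$, and $s\in\mathbb N$, there is a polynomial $P$ of degree less than $s$ such that

$$\|f-P\|_p\le c(d,r,p)\,s^{-r}.\tag{A.1}$$

See [3, Proposition 2.5].

**The Lower Bound in $L_1$.** For $d=2$ and every $n$, there is $f\in W^r_\infty$ such that

$$\|f-G\|_{L_1(B^2)}\ge c(r)\,n^{-r}\quad\text{for all }G\in R_n.\tag{A.2}$$

See [9] and [3, Theorem 1.1]. Every function of this class extends to $\mathbb R^2$ with all derivatives of order at most $r$ bounded by a constant depending only on $r$ [13, Chapter VI].

**Kernels of Polynomial Matrices.** Let $C(\varepsilon)$ be a matrix over $\mathbb R[\varepsilon]$. There are polynomial vectors $v_1(\varepsilon),\dots,v_m(\varepsilon)$, linearly independent for every $\varepsilon$, such that $C(\varepsilon)v_i(\varepsilon)\equiv0$ and

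$$\ker C(\varepsilon)=\operatorname{span}\{v_1(\varepsilon),\dots,v_m(\varepsilon)\}\tag{A.3}$$

for all but finitely many $\varepsilon$. This follows from the Smith normal form of $C$.
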